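# Defending Welfare-Maximizing Decisions via Winner-Only Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-contingent contracts can make every agent weakly prefer a welfare-maximizing alternative to all of its rivals. Such *full coverage* generally depends on promises attached to losing alternatives, which are never paid. We ask how much support can be secured by transfers on the winner alone. There are $n$ agents with nonnegative base utilities, quasi-linear in money, and $r$ rivals. Transfers must balance and leave all payoffs nonnegative, and indifferent agents count as supporters.

For $r\le c\,n^{2/3}$, the number of supporters that one transfer scheme can guarantee against every rival is exactly $\lfloor n(r+1)/(2r)\rfloor$, a strict majority, and such a scheme can be found in polynomial time. This range is optimal up to the absolute constant $c$. For large $n$ and $C n^{2/3}\le r\le 2^n$, the guarantee falls below $n/2$, by $\Theta(\sqrt r)$ when $r\le n$ and by $\Theta(\sqrt{n\ln(er/n)})$ when $r\ge n$. When the default is worth zero to everyone, these guarantees are attained in strong Nash equilibria of Kavner's contract game under the consensus rule.

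## 1 Introduction

A consortium of freight carriers is choosing the site of a shared charging depot. One site saves the most money overall, but it is a long detour for many members, so its advocates attach a schedule of compensation. The dissenters do not compare this package with having no depot. Some compare it with the northern site, some with the harbor, and some with the airport. The savings suffice to answer any one of these objections, but the same money has to answer all of them.

Kavner [2026] overcomes this difficulty with contracts contingent on every outcome. His algorithm redistributes utility at the losing alternatives as well as at the winner, until each agent weakly prefers the winner to everything else. He calls this property full coverage. A carrier may then stop wanting the harbor only because it has promised to give away its gains there. That promise changes its ranking although no money ever moves on account of it.

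In this paper, we ask how much coverage remains when *the only transfers are those that get paid*. The winner may carry compensation, as a bill carries amendments, while each rival is judged by its base utilities. Unanimous support is then out of reach, and even a majority is not obvious. Copying one rival's payoffs satisfies everyone against that rival, but by Condorcet's paradox the copy may lose heavily to another.

### 1.1 Our Contributions

Let $\Gamma(n,r)$ be the number of agents that can always be made to weakly prefer the welfare maximizer to each of $r$ rivals, using one budget-balanced scheme on the winner. Base utilities and final payoffs are nonnegative. The supporters may differ from rival to rival.

**An exact guarantee.** For an absolute constant $c>0$ and all $r\le c\,n^{2/3}$, we prove
$$\Gamma(n,r)=\Big\lfloor \frac n2+\frac n{2r}\Big\rfloor$$
and give a polynomial-time construction (Theorem 1). In a large electorate this is three quarters of the agents against two rivals, and two thirds against three. Throughout the range, compensation turns the welfare maximizer into a Condorcet winner, provided that indifferent agents side with it.

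**The loss of the majority.** For large $n$, the guarantee is below $n/2$ once $r\ge Cn^{2/3}$. We determine the shortfall up to a constant factor for all such $r\le 2^n$ (Theorem 2). Hence a fixed supermajority can be guaranteed against boundedly many rivals, a simple majority against $\Theta(n^{2/3})$, and a fixed minority share against exponentially many (Corollary 1).

**Compatibility with equilibrium.** Under consensus with a default worth zero, any coverage attainable by winner-only transfers is attainable in a strong Nash equilibrium (Proposition 1).

### 1.2 Related Work

Our model and the notion of coverage come from Kavner [2026], who builds on the side-payment games of Jackson and Wilkie [2005]. Lazrak and Zhang [2025] characterize coalitionally stable promises under quota rules, and Groseclose and Snyder [1996] explain why vote buyers assemble supermajorities. Both study two alternatives, where the conflict among rivals does not arise.

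Another response to Condorcet's paradox is to select several candidates. Alon et al. [2006] bound dominating sets in majority tournaments, and Charikar et al. [2025] obtain small approximately dominating sets by sampling a maximal lottery [Kreweras, 1965; Fishburn, 1984]. Song, Nguyen and Lin show that five candidates suffice for a Condorcet winning set (see Charikar et al. [2026]). Paying each agent for its favorite member of such a set can cost several times the available welfare, whereas we must keep within it.

Dividing a budget to win pairwise votes is a Colonel Blotto problem. Drawing each voter's offer from a distribution, and using uniform offers to make all votes equally expensive, are ideas from that literature [Myerson, 1993; Hart, 2008]. Behnezhad et al. [2019] study Blotto strategies of small support.

Our rounding lemma adapts the bit-by-bit argument of Lovász et al. [1986] and rests on Spencer's theorem [1985]. Manurangsi and Suksompong [2022] apply discrepancy to fair division among groups. These tools leave an additive error. We remove it with a reserve of adjustable agents, in the spirit of the absorption method in combinatorics. We know of no earlier work that determines $\Gamma$.

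## 2 Preliminaries

**Model.** There is a set $\mathcal N$ of $n$ agents and a set $\mathcal A=\{a^*,b\}\cup\mathcal R$ of $r+2$ alternatives. Base utilities are $u_i:\mathcal A\to\mathbb R_{\ge0}$, and $SW(a)=\sum_i u_i(a)$. The *default* $a^*$ is worth zero to everyone, the alternative $b$ maximizes $SW$, and the $r\ge1$ members of $\mathcal R$ are its *rivals*.

**Contracts.** Agent $i$ may promise agent $j$ an amount $c_{i\to j}(a)\ge0$, payable if $a$ wins. With net transfers $\tau$, agent $i$ values $a$ at $U_i(a)=u_i(a)+\tau_i(a)$. A scheme is *winner-only* if nothing is promised at any $a\ne b$. Nobody may end up below the default, so the available payoff vectors are
$$X=\Big\{x\in\mathbb R^{\mathcal N}_{\ge0}:\ \sum_i x_i=SW(b)\Big\}.$$

**Coalitional Deviation.** The consensus rule selects an alternative that everyone ranks first, and selects $a^*$ if there is none. As in Kavner [2026], a deviating coalition changes its own ballots and outgoing promises. Outsiders keep their promises and vote truthfully for their updated utilities. A state is a *strong Nash equilibrium* (SNE) if no deviation benefits all members weakly and one strictly. It is an *IR-SNE* if it is itself such a beneficial deviation from truthful voting without contracts.

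**Definition 1 (Coverage).** Given $x\in X$, agent $i$ is *covered against* $a\in\mathcal R$ if $x_i\ge u_i(a)$. Let $\operatorname{cov}(x,a)$ count these agents, and let $\operatorname{cov}(x)=\min_{a\in\mathcal R}\operatorname{cov}(x,a)$. The *coverage guarantee* is
$$\Gamma(n,r)=\min_u\ \max_{x\in X}\ \operatorname{cov}(x),$$
where $u$ ranges over all instances with $n$ agents and $r$ rivals.

Full coverage means $\operatorname{cov}(x)=n$. Duplicating a rival shows that $\Gamma$ is nonincreasing in $r$. Adding an agent with zero utilities shows that $\Gamma(n+1,r)\le\Gamma(n,r)+1$. We write
$$V=\frac n2+\frac n{2r},\qquad 
\Delta(n,d)=\begin{cases}\sqrt d,& d\le n,\\ \sqrt{n\ln(ed/n)},& d\ge n.\end{cases}$$
The function $\Delta$ is nondecreasing in $n$. It satisfies $1\le\Delta(n,d)\le\sqrt d$ and $\Delta(tn,d)\le\sqrt t\,\Delta(n,d)$ for $t\ge1$.

**Example 1.** Let $u(b)=(2,0,0,0)$, $u(a_1)=(1,1,0,0)$ and $u(a_2)=(0,0,1,1)$. Full coverage by winner-only transfers would cost $4$, and only $2$ is available. If agent 1 pays one unit to agent 3, then $x=(1,0,1,0)$ covers $V=3$ agents against each rival.

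## 3 Main Results

We first separate coverage from equilibrium and establish the benchmark $V$. We then show that the benchmark is met exactly when rivals are few, and that even half the electorate is out of reach when they are many. Complete proofs of the sketched results are in Appendix A.

### 3.1 Equilibrium and Counting Considerations

**Proposition 1 (Coverage in Equilibrium).** *For every $x\in X$, the consensus rule has an SNE with winner $b$, winner-only contracts, and payoffs $x'\in X$ satisfying $\operatorname{cov}(x')\ge\operatorname{cov}(x)$. It is an IR-SNE if truthful voting returns the default and $SW(b)>0$.*

*Proof sketch.* Cap each payoff at the agent's best base utility. An outsider's vote then cannot be bought for less than that agent already receives. ∎

Agents in this equilibrium may rank $b$ first strategically, as Kavner's definition of a state permits. His Theorem 1 lists full coverage as necessary for an IR-SNE, and that necessity requires the winning ballots to be truthful. We do not use that theorem.

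**Proposition 2 (Counting Bound).** *If $n$ is even or $n>3r+3$, then $\Gamma(n,r)\le\lfloor V\rfloor$.*

*Proof sketch.* Give each agent the values $0,1,\dots,r-1$ in some order, keeping the rivals' welfares equal. Each unit of money then covers one agent against at most one more rival. ∎

### 3.2 Exact Coverage for Few Rivals

Break ties to obtain a strict ranking $\succ_i$ of $\mathcal R$ for each agent. An *assignment* $\sigma:\mathcal N\to\mathcal R$ pays agent $i$ its utility for the rival $\sigma(i)$. Set
$$\operatorname{cost}(\sigma)=\sum_i u_i(\sigma(i)),\qquad \operatorname{cov}_\sigma(a)=|\{i:\sigma(i)\succeq_i a\}|.$$
If $\operatorname{cost}(\sigma)\le SW(b)$, distributing the remainder gives $x\in X$ with $\operatorname{cov}(x,a)\ge\operatorname{cov}_\sigma(a)$ for all $a$.

Suppose every $\sigma(i)$ is drawn from one lottery $p$ on $\mathcal R$. The expected cost is $\sum_y p_ySW(y)\le SW(b)$, and the expected coverage against $a$ is
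$$\gamma_a=\sum_y p_yW(y,a),\qquad W(y,a)=|\{i:y\succeq_i a\}|.$$
We need a lottery that reaches $V$ against all rivals and has room to spare against those it rarely draws. Write $t^+=\max\{t,0\}$.

**Lemma 1.** *A linear program yields a lottery $p$ with*
$$\gamma_a\ge V+n\Big(\frac1{2r}-p_a\Big)^+\quad\text{for all }a\in\mathcal R.$$

*Proof sketch.* Against any lottery over rivals, play that same lottery. Identical draws count in our favor, and an uneven lottery produces more of them. Apply the minimax theorem. ∎

**Lemma 2.** *There is an absolute constant $K\ge1$ with the following property. Suppose each of $n$ agents has a lottery over finitely many options, and each option has a real cost and a vector in $\{0,1\}^d$. One can choose an option for each agent so that the total cost is at most its expectation, and each coordinate of the total vector is within $K\Delta(n,d)$ of its expectation. For rational data this takes polynomial time.*

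*Proof sketch.* Remove the binary digits of the probabilities one at a time using Spencer's theorem. Each step can be taken in two opposite directions, and one of them does not increase cost. ∎

Applying Lemma 2 to the lottery of Lemma 1, with one coordinate per rival, gives
$$\Gamma(n,r)\ge V-K\Delta(n,r)\qquad\text{for all }n,r.\tag{1}$$
Our first theorem eliminates the error term.

**Theorem 1 (Exact Coverage Guarantee).** *Let $C_0=1024(4K+1)$. If $n\ge C_0r^{3/2}$, then*
$$\Gamma(n,r)=\Big\lfloor\frac{n(r+1)}{2r}\Big\rfloor>\frac n2 .$$
*For rational utilities, payoffs with at least this coverage can be computed in polynomial time.*

The upper bound is Proposition 2. For $r=1$, the lower bound follows by assigning everyone to the only rival. For $r\ge2$, it follows from Proposition 3 below, which uses the following notions.

**Definition 2 (Heavy and tight rivals).** Fix $p$ from Lemma 1. A rival $a$ is *heavy* if $p_a\ge1/(16r)$, and *tight* if $\gamma_a<V+n/(4r)$. For heavy $a$, let $E_a$ be the set of agents who rank some heavy rival below $a$. For $i\in E_a$, let $a_i^-$ be the best such rival, and let $g_{ia}=u_i(a)-u_i(a_i^-)$.

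We will see that every tight rival is heavy and has $|E_a|\ge n/16$. Its *price* $\pi_a\ge 0$ is a median of $(g_{ia})_{i\in E_a}$.

> **Algorithm 1: Winner-Only Transfer Construction**
>
> 1. Compute $p$ and the prices of the tight rivals. Let $\eta=1/(32r)$.
> 2. Give each agent the options $(y,\uparrow)$ and $(y,\downarrow)$, each with probability $\eta$, for every heavy $y$. For every rival $y$, put the rest of $p_y$ on an option $(y,\circ)$. An option $(y,\cdot)$ sets $\sigma(i)=y$.
> 3. For tight $a$ and $i\in E_a$, call $i$ a *riser for $a$* if its option is $(a_i^-,\uparrow)$ and $g_{ia}\le\pi_a$. Call $i$ a *faller for $a$* if its option is $(a,\downarrow)$ and $g_{ia}\ge\pi_a$.
> 4. For non-heavy $a$, call $i$ a *threat to $a$* if its option is $(y,\downarrow)$, where $i\in E_y$ and $y\succ_i a\succ_i y_i^-$.
> 5. Choose options by Lemma 2. The coordinates count coverage, risers, fallers and threats for each rival. The total cost is
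> $$\Phi(\sigma)=\operatorname{cost}(\sigma)-\sum_{a\text{ tight}}\pi_a\operatorname{cov}_\sigma(a).$$
> 6. For each tight $a$, move risers from $a_i^-$ to $a$, or fallers from $a$ to $a_i^-$, until $\operatorname{cov}_\sigma(a)=\lfloor\gamma_a\rfloor$.

**Proposition 3.** *If $r\ge2$ and $n\ge C_0r^{3/2}$, Algorithm 1 returns an assignment with $\operatorname{cost}(\sigma)\le SW(b)$ and $\operatorname{cov}_\sigma(a)\ge\lfloor V\rfloor$ for every rival. It runs in polynomial time on rational utilities.*

*Proof sketch.* Each tight rival has $\Omega(n/r)$ risers and fallers, enough to correct an error of $O(\sqrt r)$. The other rivals have enough slack to bear these corrections. Coverage is bought at no more than its price and sold at no less, so $\Phi$ never increases. ∎

### 3.3 Loss of the Majority for Many Rivals

The condition in Theorem 1 compares a reserve of order $n/r$ with an error of order $\sqrt r$. We now show that no choice of transfers avoids an error of this order.

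We give a small group of agents balanced random utilities. Paying each of them either nothing or the maximum would neutralize the randomness, and so would paying them all the average. We therefore add *test rivals*, which force their payoffs to be spread almost uniformly. The next lemma supplies utilities that work against all such payoffs at once. For a vector $v$, write $v(T)=\sum_{i\in T}v(i)$.

**Lemma 3.** *Let $h,\ell\ge1$ be integers, and let $Q$ be a set whose size $s$ is a positive multiple of $2\ell$. There are vectors $v_{jk}\in\{0,\pm1\}^Q$, for $j\in[h]$ and $k\in[\ell]$, such that:*

1. *$v_{jk}(Q)=0$, and for each $j$ the supports of $v_{j1},\dots,v_{j\ell}$ partition $Q$;*
2. *every chain $T_1\subseteq\dots\subseteq T_h\subseteq Q$, with $\theta_j=|T_j|/s$, satisfies*
$$\frac1h\sum_{j,k}|v_{jk}(T_j)|\ \ge\ \sqrt{s\ell}\,\Big(\frac1h\sum_j\theta_j(1-\theta_j)-2\sqrt{s/h}\Big).$$

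*Proof sketch.* For random vectors, the first term bounds the expectation. A chain is determined by the time at which each element enters it, so the worst deviation is controlled by the maxima of random walks. ∎

**Proposition 4 (Hard Instances).** *Let $s,h,\ell$ be as in Lemma 3. If $n$ is even, $n\ge102s$, $h\ge1600s$ and $r\ge(2^\ell+100)h$, then*
$$\Gamma(n,r)\le\frac n2+\frac n{2h}-\frac{\sqrt{s\ell}}{100}.$$

*Proof sketch.* Average coverage is at most $n/2+n/(2h)$. The test rivals force $\theta_j\approx j/h$ on average. Lemma 3 then produces a rival whose coverage is $\Omega(\sqrt{s\ell})$ below that bound. ∎

**Theorem 2 (Shortfall for Many Rivals).** *There are absolute constants $C,\kappa,n_0>0$ such that, for $n\ge n_0$ and $Cn^{2/3}\le r\le2^n$,*
$$\frac n2-K\Delta(n,r)\ \le\ \Gamma(n,r)\ \le\ \frac n2-\kappa\,\Delta(n,r).$$

*Proof.* The lower bound follows from (1). For the upper bound, first let $n$ be even, and choose:

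- $h=\lfloor\min\{n,r\}/102\rfloor$;
- $\ell$, the largest integer with $2^{\ell-1}\le\max\{1,r/n\}$ and $\ell\le h/3200$;
- $s$, the largest multiple of $2\ell$ not exceeding $h/1600$.

For large $n$ we have $\ell\ge1$ and $s\ge h/3200$. Also $(2^\ell+100)h\le102\cdot2^{\ell-1}h\le r$, so Proposition 4 applies.

If $r\le n$, then $s\ell=\Omega(r)$ and $n/(2h)\le102\,C^{-3/2}\sqrt r$. If $n\le r\le2^n$, then $s=\Omega(n)$, $\ell=\Omega(\ln(er/n))$ and $n/(2h)\le102$. The implied constants are absolute. For $C$ and $n_0$ large enough, $n/(2h)$ is therefore at most half of $\sqrt{s\ell}/100=\Omega(\Delta(n,r))$ in both cases.

For odd $n$, apply the same estimates to $n-1$ and use $\Gamma(n,r)\le\Gamma(n-1,r)+1$. The additive constant is absorbed because $\Delta(n,r)\to\infty$. ∎

**Corollary 1.** *Fix $q\in(0,1)$. For large $n$:*

1. *if $q>1/2$, then $\Gamma(n,r)\ge qn$ holds for $r<1/(2q-1)$ and fails for $r>1/(2q-1)$;*
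2. *if $q=1/2$, the largest $r$ with $\Gamma(n,r)\ge qn$ is $\Theta(n^{2/3})$;*
3. *if $q<1/2$, the largest such $r$ is $e^{\Theta(n)}$, with constants depending on $q$.*

*Proof.* The first two parts follow from Theorems 1 and 2 and monotonicity in $r$. The lower bound in the third follows from (1).

For the upper bound, let $M=\lceil2n/q\rceil$ and $SW(b)=M$. Take as rivals all nonnegative integer vectors with sum $M$, of which there are at most $2^{M+n}$. Under any $x\in X$, the richest $\lceil qn/2\rceil$ agents hold at least $n$. Hence some rival gives every other agent at least $\lfloor x_i\rfloor+1$, and $\operatorname{cov}(x)\le\lceil qn/2\rceil<qn$. ∎

## 4 Discussion

We have measured what promises on losing alternatives contribute to coverage. With them, all agents can be covered. Without them, a large electorate can be guaranteed a share of $1/2+1/(2r)$, and the majority disappears at order $n^{2/3}$ rivals. Three limitations deserve mention.

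First, our default is the worst alternative for everyone. With an arbitrary default, subtracting $u_i(a^*)$ extends the coverage lower bounds, with $x\ge u(a^*)$, to those rivals that everyone weakly prefers to the default. This is because $b$ enters the construction only through its welfare. No comparable bound holds for other rivals. If $SW(b)=SW(a^*)$, then $x=u(a^*)$ is forced, and a rival may take from one agent and give to all the others.

Second, we have not optimized constants. We do not know whether the exact formula and the majority fail at the same multiple of $n^{2/3}$, nor how hard it is to maximize coverage in a given instance.

Finally, coverage compares a compensated proposal with uncompensated rivals. Proposition 1 gives stability against new contracts under consensus, but we make no such claim under majority rule.

## Appendix A: Complete Proofs

We use four standard facts.

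**(F1)** There is an absolute $K_0$ such that any $w_1,\dots,w_N\in\{0,\pm1\}^d$ admit signs with $\|\sum_k\pm w_k\|_\infty\le K_0\Delta(N,d)$ [Spencer, 1985]. The signs can be found in polynomial time (see Levy et al. [2017]).

**(F2)** A sum of $w$ independent uniform signs has expected absolute value at least $\sqrt{w/2}$ [Szarek, 1976].

**(F3)** Let $Y_1,\dots,Y_h$ be independent bounded random vectors with a common finite index set, and let the $\varepsilon_j$ be uniform signs, independent of each other and of the $Y_j$. Symmetrization and contraction [Boucheron et al., 2013, Chapter 11] give
$$\mathbb E\max_T\sum_j\big(\mathbb E|Y_j(T)|-|Y_j(T)|\big)\le2\,\mathbb E\max_T\sum_j\varepsilon_j|Y_j(T)|\le2\,\mathbb E\max_T\sum_j\varepsilon_jY_j(T).$$

**(F4)** Partial sums $S_0=0,S_1,\dots,S_h$ of independent symmetric variables satisfy $\mathbb E\max_jS_j\le\mathbb E|S_h|$, by Lévy's inequality.

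### A.1 Full Proof of Lemmas

**Proof of Lemma 1.** For lotteries $p,w$ on $\mathcal R$, let
$$G(p,w)=\sum_aw_a\Big[\sum_yp_yW(y,a)-n\Big(\frac1{2r}-p_a\Big)^+\Big].$$
This function is continuous, concave in $p$ and linear in $w$. By the minimax theorem, it suffices to show $G(w,w)\ge V$ for all $w$.

We have $W(a,a)=n$, and $W(y,a)+W(a,y)=n$ for $y\ne a$. Therefore
$$\sum_{y,a}w_yw_aW(y,a)=\frac n2+\frac n2\sum_aw_a^2=V+\frac n2\sum_a\Big(w_a-\frac1r\Big)^2,$$
and so
$$G(w,w)-V=n\sum_a\Big[\frac12\Big(w_a-\frac1r\Big)^2-w_a\Big(\frac1{2r}-w_a\Big)^+\Big].$$
If $w_a\ge1/(2r)$, the subtracted term vanishes. Otherwise the first term is at least $1/(8r^2)$ and the second is at most $1/(16r^2)$. Thus $G(w,w)\ge V$.

Each required inequality amounts to two linear constraints on $p$, so a linear program finds the lottery. ∎

**Proof of Lemma 2.** Choose $L$ so that $2^L$ is at least the total number of options. Round each probability down to a multiple of $2^{-L}$, and move each agent's leftover probability to its cheapest option. Expected cost does not increase, and each expected coordinate changes by at most $1$.

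For $j=L,\dots,1$, suppose all probabilities are multiples of $2^{-j}$. Each agent has an even number of options whose probability is an odd multiple, and it has at most $2^j$ of them. Pair these options within each agent. This gives at most $n2^{j-1}$ pairs.

Apply (F1) to the differences of the vectors in each pair, and move probability $2^{-j}$ within each pair in the direction given by its sign. If this increases expected cost, reverse all the signs. The probabilities are now nonnegative multiples of $2^{-(j-1)}$, and each expected coordinate has changed by at most
$$2^{-j}K_0\Delta(n2^{j-1},d)\le2^{-(j+1)/2}K_0\Delta(n,d).$$

At the end, each agent has a single option of probability one. The total error is at most $1+2K_0\Delta(n,d)$, so $K=2K_0+1$ suffices. ∎

**Proof of Lemma 3.** Independently for each $j$, order $Q$ uniformly at random. Cut the order into $s/2$ consecutive pairs, and divide these into $\ell$ consecutive groups of $s/(2\ell)$ pairs. On each pair of group $k$, let $v_{jk}$ take the values $+1$ and $-1$ in an order chosen by an independent fair coin. Let $v_{jk}$ vanish outside group $k$. Property 1 holds by construction.

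*Step 1 (a fixed set).* Fix $j$ and a set $T$ of size $\theta s$. Let $w_k\le s/(2\ell)$ count the pairs of group $k$ with exactly one member in $T$. Given the order, $v_{jk}(T)$ is a sum of $w_k$ independent signs. By (F2), its expected absolute value is at least $\sqrt{w_k/2}\ge w_k\sqrt{\ell/s}$. Moreover,
$$\mathbb E\sum_kw_k=\frac{|T|(s-|T|)}{s-1}\ge s\,\theta(1-\theta).$$
Hence
$$\mathbb E\sum_k|v_{jk}(T)|\ge\sqrt{s\ell}\;\theta(1-\theta).\tag{2}$$

*Step 2 (all chains).* Let
$$Z_k=\max_{T_1\subseteq\dots\subseteq T_h}\sum_j\big(\mathbb E|v_{jk}(T_j)|-|v_{jk}(T_j)|\big).$$
A chain is specified by an entry time $t\in\{1,\dots,h+1\}$ for each element. So (F3) gives
$$\mathbb EZ_k\le2\sum_{i\in Q}\mathbb E\max_t\sum_{j\ge t}\varepsilon_jv_{jk}(i).$$
For fixed $i$ and $k$, the summands are independent and symmetric, with variance $1/\ell$. By (F4) and Cauchy–Schwarz, each expected maximum is at most $\sqrt{h/\ell}$.

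Some realization therefore has $\sum_kZ_k\le2s\sqrt{h\ell}$. Sum (2) along a chain, subtract this bound, and divide by $h$ to obtain Property 2. ∎

### A.2 Full Proof of Propositions

**Proof of Proposition 1.** Let $M_i=\max_{a\in\mathcal A}u_i(a)$. Since $\sum_iM_i\ge SW(b)$, there is $x'\in X$ with $\min\{x_i,M_i\}\le x'_i\le M_i$ for all $i$. Every agent covered under $x$ remains covered under $x'$. Implement $x'$ by direct promises at $b$, from agents with $x'_i<u_i(b)$ to agents with $x'_i>u_i(b)$, and let everyone rank $b$ first.

Suppose a coalition has a beneficial deviation, with new utilities $U'$ and winner $a$.

*Case $a=a^*$.* Outsiders promise nothing at $a^*$, so the coalition receives at most zero in total. This is impossible because $x'\ge0$.

*Case $a\ne a^*$.* An outsider $i$ has $U'_i(y)\ge u_i(y)$ for $y\ne b$, and $U'_i(b)\ge\min\{u_i(b),x'_i\}$. Since $x'_i\le M_i$, we get $\max_yU'_i(y)\ge x'_i$. This outsider truthfully ranks $a$ first, so $U'_i(a)\ge x'_i$. Members also receive at least $x'_i$, and one receives more. Summing gives $SW(a)>SW(b)$, a contradiction.

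Finally, if truthful voting returns $a^*$ and $SW(b)>0$, moving to this state is a beneficial deviation for $\mathcal N$. ∎

**Proof of Proposition 2.** Number the rivals $1,\dots,r$. Suppose each agent's utilities for them form a permutation of $0,\dots,r-1$. Then agent $i$ is covered against at most $x_i+1$ rivals, so
$$r\operatorname{cov}(x)\le\sum_j\operatorname{cov}(x,j)\le SW(b)+n.\tag{3}$$
Call an agent *ascending* if $u_i(j)=j-1$ and *descending* if $u_i(j)=r-j$.

*Even $n$.* Take $n/2$ agents of each kind. All rivals have welfare $n(r-1)/2$. Give $b$ the same welfare. Then (3) yields $\operatorname{cov}(x)\le V$.

*Odd $n$.* Take $(n-3)/2$ agents of each kind and three further agents. With $k=\lfloor r/2\rfloor$, the last three agents have the following utility triples, one for each rival:
$$\big(t,\ t+k,\ 2(r-k-1-t)\big)\quad(0\le t<r-k),$$
$$\big(t,\ t+k-r,\ 2(r-t)-1\big)\quad(r-k\le t<r).$$
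Each coordinate runs through $0,\dots,r-1$. If $r$ is odd, every triple sums to $3(r-1)/2$, and we conclude as before.

If $r$ is even, half the triples sum to $(3(r-1)+1)/2$ and the others to one less. Assign the former to the odd rivals. Then add $1/n$ to every agent's utility for every even rival. All rivals now have welfare $(n(r-1)+1)/2$, and we give $b$ that welfare. Utilities have only increased, so (3) still holds, and its right side is the integer $rV+1/2$.

Suppose $\operatorname{cov}(x)>V$. Then equality holds throughout (3). Thus all rivals have equal coverage, and each agent is covered against exactly $x_i+1$ rivals. The latter requires $x_i$ to equal the agent's utility for an odd rival.

Each ascending agent is then covered against one more odd rival than even rivals. Each descending agent is covered against equally many. Each of the last three is covered against at most $r/2$ more even rivals than odd ones. Equal coverage forces $(n-3)/2\le3r/2$, contrary to $n>3r+3$. ∎

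**Proof of Proposition 3.**

*Step 1 (tight rivals).* Let $a$ be tight. Lemma 1 gives $p_a>1/(4r)$, so $a$ is heavy. The heavy rivals have total probability at least $15/16$, and an agent outside $E_a$ ranks all of them weakly above $a$. If $|E_a|<n/16$, then
$$\gamma_a\ge\Big(\frac{15}{16}\Big)^2n>\frac{7n}8\ge V+\frac n{4r},$$
where the last inequality uses $r\ge2$. This contradicts tightness, so $|E_a|\ge n/16$.

*Step 2 (rounding).* The lotteries on options are valid, since $2\eta\le p_y$ for heavy $y$. The objective $\Phi$ is a sum over agents of terms depending only on their own options, so Lemma 2 applies. There are at most $4r$ coordinates, and each has error at most $D=2K\sqrt r$. The hypothesis on $n$ gives
$$\frac n{1024r}\ge2D+1.\tag{4}$$

Since $\pi_a$ is a median, the expected numbers of risers and of fallers for a tight $a$ are each at least $\eta|E_a|/2\ge n/(1024r)$. For a non-heavy $a$, each agent has at most one option that makes it a threat, so the expected number of threats is at most $n\eta$. After line 5, therefore:

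- $|\operatorname{cov}_\sigma(a)-\gamma_a|\le D$ for every rival;
- each tight rival has at least $D+1$ risers and at least $D+1$ fallers;
- each non-heavy rival has at most $n/(32r)+D$ threats;
- $\Phi(\sigma)\le SW(b)-\sum_{a\text{ tight}}\pi_a\gamma_a$.

*Step 3 (coverage).* An agent is a riser or faller for at most one rival. A move for $a$ changes $\operatorname{cov}_\sigma(a)$ by one and affects no other heavy rival. At most $D+1$ moves are needed for each tight $a$. Line 6 can thus be completed, and it leaves $\operatorname{cov}_\sigma(a)=\lfloor\gamma_a\rfloor\ge\lfloor V\rfloor$.

A heavy rival that is not tight is unaffected by the moves. A non-heavy rival loses coverage only when one of its threats falls. By (4), every rival that is not tight therefore ends with coverage at least
$$V+\frac n{4r}-\frac n{32r}-2D\ge V.$$

*Step 4 (budget).* Moving a riser changes $\Phi$ by $g_{ia}-\pi_a\le0$. Moving a faller changes it by $\pi_a-g_{ia}\le0$. Since prices are nonnegative, the final assignment satisfies
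$$\operatorname{cost}(\sigma)=\Phi(\sigma)+\sum_{a\text{ tight}}\pi_a\lfloor\gamma_a\rfloor\le SW(b).$$

The algorithm solves one linear program, applies Lemma 2 to at most $3nr$ options, and makes at most $n$ moves. It therefore runs in polynomial time. ∎

**Proof of Proposition 4.** By monotonicity, assume $r=(2^\ell+100)h$.

*Step 1 (the instance).* Let $Q$ be a set of $s$ *special* agents, with vectors $v_{jk}$ from Lemma 3. Put $t_j=(j-\frac12)/h$ for $j\in[h]$. Of the $n-s$ *ordinary* agents, half have $\omega_i(j)=t_j$ and half have $\omega_i(j)=1-t_j$. There are two kinds of rivals.

- A *main rival* $(j,\varepsilon)$, for $j\in[h]$ and $\varepsilon\in\{\pm1\}^\ell$, gives each ordinary agent $\omega_i(j)$. It gives each special agent $\frac12\big(1+t_j\sum_k\varepsilon_kv_{jk}(i)\big)$, which is one of $(1\pm t_j)/2$.
- A *test rival* $(j,\alpha)$, for $j\in[h]$ and $\alpha\in\{\frac1{100},\frac2{100},\dots,1\}$, gives each special agent $\alpha$. It gives each ordinary agent $\lambda_\alpha\omega_i(j)$, where $\lambda_\alpha=(n-2s\alpha)/(n-s)$.

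Every rival has welfare $n/2$. Let $b$ give $1/2$ to everyone.

Fix $x\in X$ and write $\operatorname{cov}(x)=\frac n2+\frac n{2h}-\delta$. Suppose for contradiction that $\delta<\sqrt{s\ell}/100$. In particular, $\delta<s/100$. We use repeatedly that, for $y\ge0$, the fraction of indices with $t_j\le y$ is at most $y+1/(2h)$. The same holds for $1-t_j$.

*Step 2 (the test rivals).* Let $F(\alpha)$ be the fraction of special agents with $x_i\ge\alpha$, and let $\mu=\int_0^1F$. The special agents hold at least $s\mu$, so the ordinary agents hold at most $n/2-s\mu$. Averaging coverage against $(j,\alpha)$ over $j$ gives
$$\frac n2-\delta\le\frac{n/2-s\mu}{\lambda_\alpha}+sF(\alpha)=\frac{n-s}2+\frac{s(\alpha-\mu)}{\lambda_\alpha}+sF(\alpha).$$
We have $|\alpha-\mu|\le1$ and $|1/\lambda_\alpha-1|\le s/(n-2s)\le1/100$. Hence $F(\alpha)\ge\frac12+\mu-\alpha-\frac2{100}$ at each test value.

Since $F$ is nonincreasing, rounding $\alpha$ up to a test value shows that
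$$z(\alpha):=F(\alpha)-\Big(\frac12+\mu-\alpha\Big)+\frac3{100}\ge0\qquad\text{for all }\alpha\in(0,1].$$
By the definition of $\mu$, we have $\int_0^1z=3/100$.

For $t\in[0,1)$, let
$$T(t)=\Big\{i\in Q:\frac{1-t}2\le x_i<\frac{1+t}2\Big\},\qquad\theta(t)=\frac{|T(t)|}s .$$
Then $\theta(t)-t=z(\frac{1-t}2)-z(\frac{1+t}2)$, so $\int_0^1|\theta(t)-t|\,dt\le6/100$. The function $\theta(t)$ is nondecreasing with values in $[0,1]$, and $y\mapsto y(1-y)$ is 1-Lipschitz there. Thus
$$\frac1h\sum_j\theta(t_j)\big(1-\theta(t_j)\big)\ge\frac16-\frac6{100}-\frac1h\ge\frac1{10}.$$
The sets $T_j=T(t_j)$ form a chain, and $2\sqrt{s/h}\le1/20$. Lemma 3 gives
$$\frac1h\sum_{j,k}|v_{jk}(T_j)|\ge\frac{\sqrt{s\ell}}{20}.\tag{5}$$

*Step 3 (the main rivals).* Let $m_j$ be the average of $\operatorname{cov}(x,(j,\varepsilon))$ over $\varepsilon$. Under a uniformly random main rival, an ordinary agent's utility is uniform on the points $t_j$. A special agent's utility is uniform on the $2h$ points $(k-\frac12)/(2h)$, $k\in[2h]$. Hence
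$$\frac1h\sum_jm_j\le\sum_i\Big(x_i+\frac1{2h}\Big)=\frac n2+\frac n{2h}.$$

For fixed $j$, only the coverage of agents in $T_j$ depends on $\varepsilon$. Such an agent is covered exactly when $\sum_k\varepsilon_kv_{jk}(i)=-1$. Therefore
$$\operatorname{cov}(x,(j,\varepsilon))=m_j-\frac12\sum_k\varepsilon_kv_{jk}(T_j).$$
For each $j$, choose $\varepsilon_k$ to agree with the sign of $v_{jk}(T_j)$. Averaging over $j$ and using (5) yields
$$\operatorname{cov}(x)\le\frac n2+\frac n{2h}-\frac{\sqrt{s\ell}}{40}.$$
This contradicts $\delta<\sqrt{s\ell}/100$. ∎
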